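# Entanglement in Generic Games of Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players, each with countably many private types, share a fixed finite-dimensional pure state and send one message each to a referee. Suppose either that both messages are quantum, or that both are classical and the state is maximally entangled. We prove that for a dense $G_\delta$ set of payoffs, in the $\ell^1$ norm, every Nash equilibrium is a public lottery over equilibria of the unentangled game. If the messages are classical and the nonzero Schmidt coefficients are not all equal, the conclusion fails: on an open set of games, some equilibrium pays both players more than shared randomness can. For finitely many types, classical messages and one maximally entangled pair of qubits, we prove the first conclusion for Lebesgue-almost every game.

## Introduction.

Entanglement can enter a game in two ways. Players can measure a shared state before choosing ordinary actions, as in [DL] and [BL]. Or they can act on it and hand the resulting quantum systems to a referee, as in the protocol of Eisert, Wilkens and Lewenstein [EWL]. In both settings one wants to know what the Nash equilibria are, and whether they make essential use of entanglement (see [EP] for an early challenge).

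Landsburg [L] studied the first question for two-by-two EWL games with generic payoffs. He found that equilibrium forces strategies into a few rigid configurations; see also [BK]. For games of private information, the literature has concentrated on constructing games in which quantum resources improve on classical equilibria ([DL], [BL], [P], [AFRSW], [RP], [AbMP], [WSW]). Rai and Paul [RP] suggested that every entangled pure state might do so in some game.

We ask Landsburg's question, about generic payoffs, for two-player games of private information. We allow any finite-dimensional pure state and all local operations. Types range over a countable set, and the distance between games is the $\ell^1$ distance between their prior-weighted payoffs. Thus, in the spirit of [FKL], adding rare types is a small perturbation. A property is *generic* if it holds on a dense $G_\delta$ set of games. The answers are:

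1) With classical messages, a maximally entangled state is generically nothing more than a public die. In every dimension, every equilibrium consists of rolling the die and then playing an equilibrium of the unentangled game.

2) With quantum messages, the same holds for any fixed pure state, with a loaded die.

3) With classical messages, every pure state that is *not* maximally entangled on its support is useful on an open set of games. Each of those games has an equilibrium paying both players more than they could get from shared randomness.

So with classical messages, the only entangled pure states that cannot violate a Bell inequality in equilibrium on an open set of games are the maximally entangled ones. It was known that such states need not give the largest violations [VW]. Here they give none.

The cause is symmetry. Every bipartite pure state admits local rotations that either player can perform with the same effect. Landsburg uses them to normalize equilibria [L, Proposition 1.6], and Bolonek-Lasoń [Bo] uses them to exclude nontrivial pure equilibria of maximally entangled EWL games. We use them to show that noncommuting equilibria come in continuous families, whereas a dimension count allows only finitely many. This parallels the generic drift of equivariant vector fields along group orbits [Kr]. The count, however, requires nonlinear perturbations, and payoffs are bilinear. The main step is to show that rare types, acting in their own interest, can be made to compute those perturbations.

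Section 1 describes the model, and Section 2 carries out the count. Section 3 states the main theorem (3.1) and proves 1) and 2). Section 4 proves 3). Section 5 fixes a finite number of types and proves 1) for Lebesgue-almost every game when the state is a pair of qubits. We do not know whether that finite version holds in all dimensions.

## 1. The Model.

The players share the unit vector $\psi=\sum_{k=1}^d\lambda_k\,e_k\otimes e_k$, where all $\lambda_k>0$. Put $D=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. We call $\psi$ *maximally entangled* if $D$ is scalar. Let $\mathcal H$ be the space of Hermitian $d\times d$ matrices, with operator norm $\|\cdot\|$ and inner product
$$\langle a,b\rangle=\mathrm{tr}(aDbD)=\langle\psi|a\otimes b^T|\psi\rangle .$$

Fix $k_1,k_2\ge2$. With *classical messages*, Player $p$'s message algebra $\mathcal M_p$ consists of the diagonal $k_p\times k_p$ matrices. With *quantum messages* it consists of all $k_p\times k_p$ matrices. Both players use the same kind of message. Choose bases $(f_a)$ of $\mathcal M_1$ and $(g_b)$ of $\mathcal M_2$ made of Hermitian matrices of norm one. We take each basis to include the identity and $\sigma=\mathrm{diag}(1,-1,\dots,-1)$.

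Nature draws types $x,y\in\{1,2,\dots\}$ from a prior $\pi$. Each player sees his own type and applies a channel from his half of $\psi$ to his message space. The channels correspond to unital completely positive maps $A_x:\mathcal M_1\to M_d$ and $\Psi_y:\mathcal M_2\to M_d$. With classical messages these are just measurements (POVMs). The strategy sets are convex, so mixed strategies are included.

We describe Player Two by the maps $B_y(m)=\Psi_y(m^T)^T$, which also range over all unital completely positive maps. For $i=(x,a)$ and $j=(y,b)$, put
$$A_i=A_x(f_a),\qquad B_j=B_y(g_b).$$
These are the *matrices of the profile*. They have norm at most one, and each player's matrices include $I$. The matrix $A_x(\sigma)$ can be any Hermitian contraction $S$: take $A_x(m)=m_{11}(I+S)/2+m_{22}(I-S)/2$. The same is true of $B_y(\sigma)$.

The referee pays Player $p$ according to a Hermitian observable $R^p_{xy}\in\mathcal M_1\otimes\mathcal M_2$, where $\sum\pi(x,y)\|R^p_{xy}\|<\infty$. Expanding $\pi(x,y)R^p_{xy}$ in the basis $f_a\otimes g_b^T$ leads to the following.

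**Definition 1.1.** A *game* is a pair $\mathbf G=(u,v)$ of absolutely summable real arrays. The payoffs are
$$P_1=\sum_{i,j}u_{ij}\langle A_i,B_j\rangle,\qquad P_2=\sum_{i,j}v_{ij}\langle A_i,B_j\rangle .$$
Games form a Banach space with norm $\sum(|u_{ij}|+|v_{ij}|)$. The *unentangled game* is the same game played with $d=1$.

The *incentive* on $A_i$ is $\sum_j u_{ij}B_j$, and the incentive on $B_j$ is $\sum_i v_{ij}A_i$. A profile is a Nash equilibrium exactly when every type maximizes the sum of the inner products of its matrices with their incentives. The space of profiles is compact in the product topology, and payoffs are jointly continuous in the game and the profile. Equilibria therefore exist by [Gl].

Let $\Gamma$ be the group of unitaries commuting with $D$. Conjugation by $\Gamma$ preserves the strategy sets and the inner product, which gives:

**Proposition 1.2.** *Conjugating all the matrices of an equilibrium by one element of $\Gamma$ gives an equilibrium with the same outcome.*

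**Definition 1.3.** A profile is *commutative* if its matrices commute with one another and with $D$.

**Proposition 1.4.** *The outcomes of commutative equilibria are exactly those obtained by announcing a number $k$ with probability $\lambda_k^2$ and then playing an equilibrium of the unentangled game that depends on $k$.*

**Proof.** After conjugating by an element of $\Gamma$, we can assume that all the matrices are diagonal. Against a diagonal strategy only diagonal entries matter, because then
$$\langle A_i,B_j\rangle=\sum_k\lambda_k^2(A_i)_{kk}(B_j)_{kk}.$$
For each $k$, a player's $(k,k)$ entries form a strategy in the unentangled game, and he can choose these $d$ strategies independently. So a diagonal profile is an equilibrium if and only if each of its $d$ components is. ∎

In particular, a commutative equilibrium violates no Bell inequality, and it delivers only separable states to the referee.

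**Example 1.5.** Give each player two types and two actions, and let $\psi$ be maximally entangled of any dimension. Put $S_x=A_x(\sigma)$ and $T_y=B_y(\sigma)$. Let $u_{xy}$ and $v_{xy}$ be the coefficients of $\langle S_x,T_y\rangle$ in the two payoffs.

A Hermitian contraction maximizing $\mathrm{tr}(SF)$ equals $+1$ on the positive eigenspaces of $F$ and $-1$ on the negative ones, so it commutes with $F$. In equilibrium the commutators $C_{xy}=[S_x,T_y]$ therefore satisfy
$$u_{x1}C_{x1}+u_{x2}C_{x2}=0,\qquad v_{1y}C_{1y}+v_{2y}C_{2y}=0\qquad(x,y=1,2).$$
These four equations force all $C_{xy}=0$ unless
$$u_{11}u_{22}v_{12}v_{21}=u_{12}u_{21}v_{11}v_{22}.\tag{1.5.1}$$
If all $C_{xy}=0$, split $\mathbf C^d$ by the minimal central projections of the algebra generated by $I,S_1,S_2$. On each summand the normalized trace of $S_xT_y$ is the product of the normalized traces. So the outcome can be produced by shared randomness.

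In the games of [P] and [RP], the coefficients $u_{xy}$ and $v_{xy}$ are nonzero and proportional, so (1.5.1) holds. Changing any single payoff entry, by any nonzero amount, breaks (1.5.1). It thereby removes every Bell-violating equilibrium on every maximally entangled state.

## 2. Preliminary Results.

In this section we assume one of the following:

(C) Messages are classical and $D$ is scalar.

(Q) Messages are quantum and $D$ is arbitrary.

Define $\Delta:M_d\to M_d$ by $\Delta c=D^{-1}cD$. This operator is diagonalizable with positive eigenvalues $\lambda_l/\lambda_k$.

**Definition 2.1.** In case (C), a real subspace $J\subset\mathcal H$ is *admissible* if it contains $I$ and is closed under squaring. In case (Q), it is admissible if $J+iJ$ is a unital subalgebra of $M_d$ preserved by $\Delta$. In either case $J$ is *abelian* if its elements commute with one another and with $D$.

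**Theorem 2.2.**

*a) Up to conjugation by $\Gamma$, there are only finitely many admissible subspaces.*

*b) If $J$ is admissible and not abelian, some one-parameter subgroup of $\Gamma$ preserves $J$ without fixing it pointwise.*

**Proof.** Case (C). Here $\Gamma=U(d)$. With the product $a\circ b=(ab+ba)/2$, the space $J$ is a formally real Jordan algebra of dimension at most $d^2$. By the classification in [JNW], there are finitely many such algebras up to isomorphism.

Fix one, with basis $b_1,\dots,b_r$. An embedding in $\mathcal H$ gives a $d$-dimensional $*$-representation of the complex algebra with self-adjoint generators $b_s$ and relations $b_sb_t+b_tb_s=2\,b_s\circ b_t$. That algebra is spanned by the words with strictly increasing indices, so it is finite-dimensional. It thus has finitely many $d$-dimensional $*$-representations up to unitary equivalence. This proves a).

For b), choose $a,b\in J$ with $h=[a,b]\ne0$. The identity
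$$[h,x]=4\big(a\circ(b\circ x)-b\circ(a\circ x)\big)$$
shows that conjugation by the unitaries $e^{th}$ preserves $J$. It does not fix $a$, since $\mathrm{tr}([h,a]b)=\mathrm{tr}(h^2)<0$.

Case (Q). Put $\mathcal N=J+iJ$. The derivation $c\mapsto[\log D,c]$ is a polynomial in $\Delta$, so it preserves $\mathcal N$. Derivations of $\mathcal N$ are inner. Hence $\log D=h+h'$, with $h\in\mathcal N$ and $h'$ in the commutant $\mathcal N'$, and we can take both to be Hermitian.

A unitary change of basis puts $\mathcal N$ in one of finitely many standard forms $\bigoplus M_{n_s}\otimes I_{m_s}$. Further conjugations by unitaries of $\mathcal N$ and $\mathcal N'$ make $h$ and $h'$ diagonal. Then $D$ is diagonal, with its entries in one of finitely many orders. So the pairs $(\mathcal N,D)$ fall into finitely many unitary equivalence classes. An equivalence between two such pairs fixes $D$ and thus lies in $\Gamma$. This proves a).

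For b), use $D^{it}$ if $D$ fails to commute with $J$. Otherwise use $e^{ita}$, where $a\in J$ is not central in $\mathcal N$. ∎

Let $K$ be a compact convex subset of a Euclidean space $E$, and let $F:K\to E$. We say that $z\in K$ *solves* $F$ if
$$\langle F(z),z'-z\rangle\le0\quad\text{for all }z'\in K.$$
The next theorem combines a standard parametrization of solutions, like the one in [KM], with the semialgebraic approach to generic finiteness in [BZ].

**Theorem 2.3.** *Suppose $K$ is semialgebraic. Let $V\subset E$ be a linear subspace and $Z\subset K\cap V$ a semialgebraic set. Let $F_t(z)$ be polynomial in $z$ and affine in a parameter $t$ from a finite-dimensional real vector space $T$. Assume that $\{F_t(z):t\in T\}=V$ for every $z\in Z$. Then, for almost every $t$, only finitely many points of $Z$ solve $F_t$.*

**Proof.** Let $\Sigma$ be the semialgebraic set of pairs $(z,t)$ such that $z\in Z$ solves $F_t$. Map $\Sigma$ to $V$ by
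$$(z,t)\mapsto w=z+F_t(z).$$
The solution condition says that $z$ is the point of $K$ nearest to $w$, so $w$ determines $z$. The equation $F_t(z)=w-z$ then confines $t$ to an affine subspace of dimension $\dim T-\dim V$.

By the fiber dimension theorem for semialgebraic maps [BCR], $\dim\Sigma\le\dim T$. By the same theorem, the set of $t$ over which $\Sigma$ has an infinite fiber has dimension less than $\dim T$. ∎

Now fix $n$. List the matrices of both players' types $1,\dots,n$ as $z=(z_1,\dots,z_N)$. The possible lists form a compact convex semialgebraic set $K\subset\mathcal H^N$, invariant under $\Gamma$. We give $\mathcal H^N$ the sum of the inner products on its factors.

**Definition 2.4.** We define a space $\mathcal P$ of functions $K\to\mathcal H$. In case (C), it is the smallest real vector space that contains $I,z_1,\dots,z_N$ and is closed under squaring. In case (Q), take the smallest complex algebra of $M_d$-valued functions that contains $I,z_1,\dots,z_N$ and is closed under adjoints and $\Delta$, and let $\mathcal P$ be its Hermitian part.

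**Theorem 2.5.** *Let $L:K\to\mathcal H^N$ be a map whose components are real linear combinations of $z_1,\dots,z_N$. For every $\delta>0$ there is $H\in\mathcal P^N$, with $\|H_l(z)\|\le\delta$ for all $l$ and $z$, such that every solution of $L+H$ is commutative.*

**Proof.** For each $z$, the space $J(z)=\{f(z):f\in\mathcal P\}$ is admissible and contains every $z_l$. Each $f\in\mathcal P$ is polynomial and satisfies
$$f(WzW^*)=Wf(z)W^*\qquad(W\in\Gamma).\tag{2.5.1}$$

There is a finite-dimensional subspace $\mathcal P_0\subset\mathcal P$ whose values at each $z$ fill $J(z)$. To construct it, start from the span of $I,z_1,\dots,z_N$ and enlarge it in rounds. In case (C), a round adjoins all $f\circ g$. In case (Q), it adjoins the Hermitian parts of all complex multiples of $fg$ and $\Delta f$. At a given $z$, the space of values grows in each round until it stabilizes permanently. So $d^2$ rounds suffice.

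Choose representatives of the finitely many classes of nonabelian admissible subspaces. For each representative $J$, apply Theorem 2.3 with
$$T=\mathcal P_0^N,\qquad F_H=L+H,\qquad V=J^N,\qquad Z=\{z\in K:J(z)=J\}.$$
For almost every $H$, each of these sets $Z$ contains only finitely many solutions. Choose such an $H$ small enough to meet the norm bound.

By (2.5.1), the group $\Gamma$ permutes the solutions of $L+H$. If some solution is not commutative, one of its conjugates $z$ lies in one of the sets $Z$. The one-parameter group of Theorem 2.2b) acts continuously on the finite set of solutions in $Z$, so it fixes $z$. By (2.5.1) it then fixes $J(z)=J$ pointwise, a contradiction. ∎

## 3. Classification.

**Theorem 3.1.** *Fix $\psi$ and the message spaces, and consider the Banach space of games in Definition 1.1.*

*a) Suppose the messages are quantum, or $\psi$ is maximally entangled. Then there is a dense $G_\delta$ set of games in which every equilibrium is commutative. In those games the equilibrium outcomes are exactly the public lotteries of Proposition 1.4.*

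*b) Suppose the messages are classical and $\psi$ is not maximally entangled. Then there is a nonempty open set of games, each having an equilibrium that pays each player strictly more than any profile using only shared randomness.*

By Baire's theorem, a single dense $G_\delta$ set serves in a) for any countable family of eligible states. In particular, one set serves for the maximally entangled states of all dimensions.

We prove b) in Section 4. For the rest of this section we assume (C) or (Q), and keep the notation $n,K,z,\mathcal P$. Types $1,\dots,n$ will be called *original*. We write $p'$ for the opponent of Player $p$.

We need to realize the perturbation in Theorem 2.5 by payoffs. The idea of making optimizing agents do arithmetic comes from [DGP], and that of simulating a perturbed best response map by a perturbed game appears in [GW]. Here the arithmetic must be done on noncommuting matrices.

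**Definition 3.2.** A *circuit* is a finite set of *auxiliary* types, all greater than $n$, together with a payoff for each of them that involves only original and auxiliary types. Thus it specifies the rows of $u$ for Player One's auxiliary types and the columns of $v$ for Player Two's. A profile *obeys* the circuit if every auxiliary type plays a best response.

An *output* for Player $p$ is a fixed real linear combination of the matrices of his original and auxiliary types. Let $\mathcal C_p$ be the set of continuous $f:K\to\mathcal H$ with the following property: for every $\eta>0$ there are a circuit and an output $\ell$ for Player $p$ such that
$$\|\ell-f(z)\|\le\eta\quad\text{in every profile obeying the circuit.}$$

Circuits can be combined by placing them on disjoint sets of auxiliary types. So $\mathcal C_p$ is a real vector space. It contains $I$ and those $z_l$ that belong to Player $p$. Multiplying a circuit's payoffs by a positive constant does not change which profiles obey it.

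**Lemma 3.3.** *In case (C), if $f\in\mathcal C_p$, then $f$ and $f^2$ lie in $\mathcal C_{p'}$.*

**Proof.** Let $g(s)$ be $s$ or $s^2$. Take an output $\ell$ for Player $p$ within $\eta\le1$ of $f$. Put $R=1+\max\|f\|$, and choose a grid $-R=c_0<\dots<c_m=R$ of mesh at most $\eta$.

For $k=1,\dots,m$, give Player $p'$ a new type with payoff $\langle S_k,\ell-c_kI\rangle$, where $S_k$ is that type's image of $\sigma$. Since $\langle a,b\rangle=\mathrm{tr}(ab)/d$, a best response $S_k$ equals $+1$ on the eigenspaces of $\ell$ above $c_k$ and $-1$ on those below. It therefore preserves every eigenspace of $\ell$.

Consider the output
$$\ell'=g(c_0)I+\sum_{k=1}^m\big(g(c_k)-g(c_{k-1})\big)\frac{I+S_k}{2}.$$
On an eigenspace of $\ell$ with eigenvalue in $(c_k,c_{k+1})$, it equals $g(c_k)$. If the eigenvalue is $c_k$ with $k\ge1$, it lies between $g(c_{k-1})$ and $g(c_k)$. If the eigenvalue is $c_0$, it equals $g(c_0)$. Thus $\|\ell'-g(\ell)\|\le2R\eta$. Also $\|g(\ell)-g(f(z))\|\le2R\eta$, and $\eta$ was arbitrary. ∎

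**Lemma 3.4.** *In case (Q), if $f\in\mathcal C_p+i\,\mathcal C_p$, then $\Delta f$ and $(\Delta f)(\Delta f)^*$ lie in $\mathcal C_{p'}+i\,\mathcal C_{p'}$.*

**Proof.** Take outputs $\ell_1,\ell_2$ for Player $p$ such that $c=\ell_1+i\ell_2$ approximates $f(z)$, and put $b=\Delta c$. Give Player $p'$ a new type, with strategy $\Phi$. In terms of the matrix units of his message algebra, put
$$Q=\Phi(e_{11}),\qquad w=\Phi(e_{12})=w_1+iw_2,$$
with $w_1,w_2$ Hermitian. Then $Q,w_1,w_2$ are outputs. For small $\epsilon>0$, assign the new type the payoff
$$2\epsilon\big(\langle w_1,\ell_1\rangle+\langle w_2,\ell_2\rangle\big)-\langle Q,I\rangle
=2\epsilon\,\mathrm{Re}\,\mathrm{tr}(wDc^*D)-\mathrm{tr}(D^2Q).$$
Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Since $Db=cD$, this payoff equals $\epsilon^2\|Db\|_2^2$ minus the loss
$$\|D(w-\epsilon b)\|_2^2+\mathrm{tr}\big(D^2(Q-ww^*)\big).\tag{3.4.1}$$
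The Schwarz inequality for unital completely positive maps gives $Q\ge ww^*$. So both terms of the loss are nonnegative.

One available strategy is
$$\Phi(m)=\sum_{r,s=1}^2m_{rs}V_r^*V_s,\qquad V_1=\epsilon b^*,\quad V_2=(I-\epsilon^2bb^*)^{1/2}.$$
It has $Q=\epsilon^2bb^*$ and $w=\epsilon b+O(\epsilon^3)$, so its loss is $O(\epsilon^4)$. The constants are uniform because $c$ is bounded.

A best response minimizes (3.4.1), and $D$ is invertible. Hence every best response satisfies $w-\epsilon b=O(\epsilon^2)$ and $Q-ww^*=O(\epsilon^4)$. Therefore
$$\epsilon^{-1}w=\Delta c+O(\epsilon),\qquad \epsilon^{-2}Q=(\Delta c)(\Delta c)^*+O(\epsilon).$$
Taking $c$ close to $f(z)$ and $\epsilon$ small proves the lemma. ∎

**Theorem 3.5.** *$\mathcal C_1=\mathcal C_2$, and this space contains $\mathcal P$.*

**Proof.** In case (C) this follows at once from Lemma 3.3.

In case (Q), let $f\in\mathcal C_p+i\,\mathcal C_p$. Repeated use of Lemma 3.4 puts $\Delta^{2m+1}f$ in $\mathcal C_{p'}+i\,\mathcal C_{p'}$ for all $m\ge0$. The eigenvalues of $\Delta$ are positive, so interpolation gives a polynomial $r$ for which $\Delta\,r(\Delta^2)$ is the identity. Hence $\mathcal C_1=\mathcal C_2$.

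The complexification of this common space contains $I$ and all the $z_l$. It is closed under adjoints and under $\Delta$, and so also under $\Delta^{-1}$, which is a polynomial in $\Delta$. Lemma 3.4, applied to $\Delta^{-1}f$, shows that it is closed under $f\mapsto ff^*$. By polarization it is closed under products. ∎

The outputs constructed so far can have very large coefficients, so we cannot yet insert them into a small perturbation. The next lemma removes this obstacle.

**Lemma 3.6.** *If $f\in\mathcal C_p$ and $\|f\|\le1/2$ on $K$, the output in Definition 3.2 can be taken to be a single matrix of an auxiliary type.*

**Proof.** Take an output $\ell$ within $\eta\le1/2$ of $f$, so that $\|\ell\|\le1$ in obedient profiles. Give Players $p$ and $p'$ one new type each, with images $S$ and $T$ of $\sigma$. Assign them the payoffs $\langle S,T\rangle$ and $\langle T,\ell-S\rangle$ respectively.

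The first type could choose $S=\ell$, so obedience implies $\langle T,\ell-S\rangle\le0$. If $S\ne\ell$, the second type could earn a positive payoff by choosing a small positive multiple of $\ell-S$. Hence $S=\ell$. ∎

For a profile, let $\kappa_m$ be the largest value of $\|[a,b]\|$ as $a$ and $b$ range over $D$ and the matrices of both players' types $1,\dots,m$.

**Theorem 3.7.** *Let $\mathcal O_m$ be the set of games in which every equilibrium has $\kappa_m<1/m$. Then $\mathcal O_m$ is open and dense.*

**Proof.** Take a convergent sequence of games outside $\mathcal O_m$, each with an equilibrium having $\kappa_m\ge1/m$. A subsequence of these equilibria converges to an equilibrium of the limit game with the same property. So $\mathcal O_m$ is open.

For density, fix a game $\mathbf G$ and $\epsilon>0$. Choose $n\ge m$ so that deleting all coefficients involving a type greater than $n$ moves $\mathbf G$ by at most $\epsilon$. Let $L(z)$ be the list of incentives in this truncated game, and put $\delta=\epsilon/N$. By Theorem 2.5, choose $H\in\mathcal P^N$, with all $\|H_l\|\le\delta/2$, such that every solution of $L+H$ is commutative.

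There is an $\eta>0$ with the following property. If $z\in K$ and $Y\in\mathcal H^N$ satisfy
$$\max_l\|Y_l-L_l(z)-H_l(z)\|\le\eta,\qquad \langle Y,z'-z\rangle\le0\ \text{ for all }z'\in K,\tag{3.7.1}$$
then $\kappa_m(z)<1/m$. Otherwise, letting $\eta\to0$ and using compactness would give a solution of $L+H$ with $\kappa_m\ge1/m$.

By Theorem 3.5 and Lemma 3.6, there is a circuit with matrices $S_1,\dots,S_N$ such that $S_l$ belongs to the opponent of the owner of $z_l$, and
$$\|\delta S_l-H_l(z)\|\le\eta$$
in every obedient profile. Scale the circuit's payoffs to have norm at most $\epsilon$, and add them to the truncated game. For each $l$, also add $\delta\langle z_l,S_l\rangle$ to the payoff of the owner of $z_l$. These last terms have total norm at most $\epsilon$, and they do not affect any auxiliary type's incentives.

The resulting game is within $3\epsilon$ of $\mathbf G$. Any of its equilibria obeys the circuit. In such an equilibrium the incentive on $z_l$ is $Y_l=L_l(z)+\delta S_l$, and the original types optimize. So (3.7.1) holds, and the game lies in $\mathcal O_m$. ∎

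By Baire's theorem, $\bigcap_m\mathcal O_m$ is a dense $G_\delta$ set. In any equilibrium of a game in this set, $\kappa_m\le\kappa_{m'}<1/m'$ for all $m'\ge m$. So every $\kappa_m$ vanishes. This proves Theorem 3.1a).

## 4. The Exceptional States.

We now prove Theorem 3.1b). With classical messages, real strategies always have real best responses. For two qubits with unequal Schmidt coefficients, no continuous symmetry acts nontrivially within the real strategies. An equilibrium can therefore be nondegenerate among real profiles. We construct one from Gisin's measurements [Gi] and the tilted CHSH expression of [AcMP].

Assume $\lambda_1>\lambda_2$, and put
$$\omega=\lambda_1^2+\lambda_2^2,\quad c=\frac{\lambda_1^2-\lambda_2^2}{\omega},\quad s=\frac{2\lambda_1\lambda_2}{\omega},\quad r=\sqrt{1+s^2},\quad a=r-1 .$$
All of these are positive, and $a<2/r$. Call types 1 and 2 the *main* types, and write $S_x=A_x(\sigma)$ and $T_y=B_y(\sigma)$. For $b\ge0$, let $\mathbf G_b$ pay both players
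$$\langle S_1,T_1+T_2\rangle+\langle S_2,T_1-T_2\rangle+a\langle S_1,I\rangle+b\langle S_1+S_2+T_1+T_2,I\rangle,$$
minus, for each main type, the probability that it uses an action other than the first two.

By the CHSH inequality, shared randomness yields at most $2+a+4b$. For $b>0$, the only deterministic play of the main types that attains this bound is for all of them to choose the first action. In that play, each main type's choice is therefore a strict best response.

Let $\mathcal R$ be the space of real symmetric block diagonal matrices with one $2\times2$ block followed by $d-2$ blocks of size one. Taking real parts and deleting entries outside the blocks sends measurements to measurements. It also preserves inner products with elements of $\mathcal R$. So it suffices to find an equilibrium among $\mathcal R$-valued measurements. For these, the game splits into a sum over blocks.

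**Step 1: The first block in $\mathbf G_0$.** Put
$$M(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.$$
Let the main types use only their first two actions, with $S_x=M(\alpha_x)$ and $T_y=M(\beta_y)$ on this block. The block's contributions are
$$\langle M(\alpha),M(\beta)\rangle=\omega(\cos\alpha\cos\beta+s\sin\alpha\sin\beta),\qquad\langle M(\alpha),I\rangle=\omega c\cos\alpha .$$
Write its payoff as $\omega\,w(\alpha_1,\alpha_2,\beta_1,\beta_2)$. The function $w$ has a critical point at $(0,\pi/2,\beta,-\beta)$, where $\beta=\arctan s$. Its value there is $2r+ac$, and its Hessian is
$$-\begin{pmatrix}2/r+ac&0&-s/r&-s/r\\0&2s^2/r&-s/r&-s/r\\-s/r&-s/r&r&0\\-s/r&-s/r&0&r\end{pmatrix}.\tag{4.0.1}$$
The determinant is $2acs^4/r$, which is nonzero because $\lambda_1\ne\lambda_2$.

At this point, each main type's payoff depends on its own matrix $S$ through $\mathrm{tr}(S\,DFD)$, with $D$ restricted to the block. The four matrices $F$ are
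$$aI+\tfrac2rM(0),\qquad\tfrac{2s}{r}M(\pi/2),\qquad M(0)\pm M(\pi/2).$$
Each has negative determinant. So the best contraction $S$, which is the sign of $DFD$, has the form $M(\theta)$. The payoff is a sinusoid in $\theta$, so a critical point with negative second derivative is a global maximum. The diagonal of (4.0.1) is negative. Finally, actions beyond the second are strictly dominated by the second. Thus every main type plays a best response.

**Step 2: Perturbing the main types.** Consider a game near $\mathbf G_0$, and fix any $\mathcal R$-valued strategies $\tau$ for the other types. These strategies affect the main types through finitely many incentive terms. Those terms depend continuously on $\tau$ and are small uniformly in $\tau$.

In $\mathbf G_0$, the Jacobian of the four first order conditions is (4.0.1). The implicit function theorem therefore gives nearby solutions of the perturbed conditions, continuous in $\tau$. The negative determinants, negative second derivatives and strict dominance of Step 1 all persist. So these solutions are best responses on the first block.

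This applies near $\mathbf G_b$ for any sufficiently small $b>0$. If the game is close enough to such a $\mathbf G_b$, then on every other block the first action remains a best response for each main type when all main types choose it. Combining the blocks gives main strategies $\phi(\tau)$, continuous in $\tau$, with which every main type optimizes.

**Step 3: The other types.** The possible $\tau$ form a compact convex subset of a product of finite-dimensional spaces. Assign to $\tau$ the set of $\mathcal R$-valued best responses of the other types to $(\phi(\tau),\tau)$. This correspondence has closed graph and nonempty convex values. By Glicksberg's extension of Kakutani's theorem to locally convex spaces [Gl], it has a fixed point. At a fixed point, $(\phi(\tau),\tau)$ is an equilibrium.

As $b$ and the distance from $\mathbf G_b$ tend to zero, both players' payoffs in these equilibria tend uniformly to
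$$\omega(2r+ac)+(1-\omega)(2+a)=2+a+\omega a(1+c).$$
The bound for shared randomness tends to $2+a$. So for small $b>0$, a small open ball around $\mathbf G_b$ has the required property. This finishes the proof of Theorem 3.1. ∎

## 5. Finite Games and Further Remarks.

The proof of Theorem 3.1a) adds types to a game. It is natural to ask what happens when the type sets are finite and only their payoffs can move. Example 1.5 settles the question of Bell violations for two types and two actions. We now allow any finite numbers of types and actions.

Call a profile *Clifford* if its matrices lie in the real span of $I$ and a family of pairwise anticommuting Hermitian unitaries. When $d=2$, every profile is Clifford.

**Theorem 5.1.** *Fix finite sets of types and classical actions. For Lebesgue-almost every game, every equilibrium on a maximally entangled pair of qubits is commutative. So is every Clifford equilibrium on a maximally entangled state of any dimension.*

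**Proof.** We use the measurement operators themselves as the matrices of a profile. This is a linear change of coordinates.

For an admissible subspace $J$, let $Z$ be the set of profiles in which each player's matrices span $J$. At such a profile, varying the game produces arbitrary incentives in $J$. So Theorem 2.3 applies with the game as parameter. By Theorem 2.2a), there are countably many $J$ to consider over all dimensions. Almost every game therefore has this property:

$(*)$ For each admissible $J$, only finitely many equilibria have each player's matrices spanning $J$. By Theorem 2.2b), there are none unless $J$ is abelian.

Fix such a game. Take an equilibrium with matrices in $\mathcal S=\mathrm{span}(I,\gamma_1,\dots,\gamma_k)$, where the $\gamma$'s are anticommuting Hermitian unitaries. We can assume $k\ge2$. An element $tI+x\cdot\gamma$ is positive semidefinite exactly when $t\ge|x|$, and the inner product on $\mathcal S$ is $tt'+x\cdot x'$. We use three elementary facts.

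(i) Two nonzero, orthogonal, positive semidefinite elements of $\mathcal S$ are multiples of $I+x\cdot\gamma$ and $I-x\cdot\gamma$ for some unit vector $x$.

(ii) Every subspace of $\mathcal S$ containing $I$ is admissible. Orthogonal projection from $\mathcal H$ onto it preserves traces. It also preserves positivity, because $\langle h,x\cdot\gamma\rangle\le\langle h,I\rangle$ whenever $h\ge0$ and $|x|=1$.

(iii) A positive semidefinite element of $\mathcal S$ outside such a subspace has a positive definite projection, because projection keeps $t$ and strictly shortens $x$.

A measurement $(E_a)$ is a best response to incentives $(F_a)$ if and only if there is a Hermitian $\Lambda$ whose *slacks* $G_a=\Lambda-F_a$ satisfy
$$G_a\ge0,\qquad\langle G_a,E_a\rangle=0\quad\text{for all }a\tag{5.1.1}$$
(see [YKL]). Given the inequalities, the equations are equivalent to $\langle\Lambda,I\rangle=\sum_a\langle F_a,E_a\rangle$. So by (ii), we can replace $\Lambda$ by its projection on the span of the opponent's matrices. Do this for every type.

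Let $J$ be the span of $I$ and all measurement operators, of either player, whose slack is nonzero. By (i), each such operator lies in the span of $I$ and its slack. Hence $J$ is contained in the span of each player's matrices. Moreover, for each pair $(E_a,G_a)$, either one member is zero or both lie in $J$.

Let $\Pi$ be the orthogonal projection on $J$, and let $\xi$ be a linear functional on $\mathcal S$ vanishing on $J$. For real $t$, put
$$\Pi_t(h)=\Pi h+t\,\xi(h)I.$$
This map fixes $J$ pointwise. By (iii), for small $t$ it keeps all the finitely many measurement operators and slacks positive semidefinite.

Apply $\Pi_t$ to all the measurement operators and all the $\Lambda$'s. By linearity the incentives and slacks are also transformed by $\Pi_t$, and (5.1.1) continues to hold. We obtain an equilibrium in which each player's matrices span $J$.

If some original measurement operator were outside $J$, we could choose $\xi$ nonzero on it. That would give infinitely many such equilibria, contradicting $(*)$. So each player's original matrices span $J$, and $(*)$ shows that $J$ is abelian. ∎

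**5.2. Remarks on White Noise.** With classical messages, replace a maximally entangled $\psi$ by the state $\mu|\psi\rangle\langle\psi|+(1-\mu)I/d^2$, where $0<\mu<1$. The inner product becomes $\mathrm{tr}(a\,\Theta b)/d$, with
$$\Theta b=\mu b+(1-\mu)\frac{\mathrm{tr}\,b}{d}I.$$
It is still invariant under all unitary conjugations, so Section 2 is unchanged. Lemma 3.3 now produces $\Theta f$ and $(\Theta f)^2$. Since $\Theta$ is diagonalizable with positive eigenvalues, the interpolation argument of Theorem 3.5 recovers $f$ and $f^2$. The rest of Section 3 is unchanged. So for these states too, generically, the matrices of every equilibrium commute.

**5.3. Remarks on Scope.** These results concern exact equilibria of two-player games. An equilibrium of $\mathbf G$ remains a $2\epsilon$-equilibrium of every game within $\epsilon$ of $\mathbf G$, so approximate equilibria behave differently.

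With quantum messages, the generic set of games depends on $\psi$. We make no claim about an adviser who tunes the Schmidt coefficients to the game.

EWL games have no private information and have payoff observables of a special form. They form a nongeneric family in our space, so Theorem 3.1 does not contain the classification in [L].

Finally, it remains open whether the Clifford hypothesis can be removed from Theorem 5.1.
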